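\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}

\title{A short proof of the spectral clustering error bound\\ for the allometric extension model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral clustering algorithm splits a sample in two according to the signs of the first principal component scores.
Kawamoto, Goto and Tsukuda bounded its misclassification probability for the allometric extension model, a mixture of two normal distributions whose means differ along a common first principal axis.
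Their proof combines a sub-gaussian norm estimate, a covariance estimation theorem, the Davis--Kahan theorem and concentration of the norm.
In this paper, we obtain the bound from the eigenvector equation, one second-moment calculation and Gaussian concentration.
The argument also gives explicit constants and needs a weaker condition on the sample size.
\end{abstract}

\section{Introduction}\label{sec:1}

\subsection{Spectral clustering algorithm}

Principal component analysis gives an inexpensive way of dividing unlabeled data into two groups.
From centered observations $\bs{X}_1,\ldots,\bs{X}_m\in\mathbb{R}^n$, one computes the leading unit eigenvector of
\[
\bs{S}_m=\frac1m\sum_{j=1}^m\bs{X}_j\bs{X}_j^\top
\]
and labels each observation by the sign of its inner product with this vector.
This procedure is called the spectral clustering algorithm.

For two normal populations with identity covariance matrices, its error was studied by \citet[Section 4.7]{V18} and \citet{CZ18}.
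Sharp rates for related spectral methods were obtained by \citet{LZZ21}, \citet{AFW22} and \citet{ZZ22}.
\citet{KGT23} allowed unequal, non-spherical covariance matrices under the allometric extension model.
Their main result, Theorem 4, is a non-asymptotic bound on the probability that a given observation is misclassified.
The only proof of it that we know of is theirs.
It bounds the eigengap and the sub-gaussian norm of the mixture, applies a covariance estimation theorem (which rests on a net argument and the Bernstein inequality), and passes to eigenvectors by the Davis--Kahan theorem.

We give a proof without these steps.
Given the labels, the data split into a vector $\bs{a}$ of coordinates along the common axis and an independent matrix $\bs{W}$ of the remaining coordinates.
The eigenvector equation reduces the problem to a lower bound on the scalar $\|\bs{a}\|_2-\|\bs{W}\|_{\op}$.
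The key observation is that the hypothesis of the theorem leaves room for an error of order $n$ in this scalar, although the usual random matrix estimates are designed to achieve order $\sqrt n$.
Hence the Frobenius norm, whose second moment is a sum of variances, is accurate enough to bound its mean.
Gaussian concentration then bounds its fluctuation.

Several ingredients come from earlier work.
Partitioning the sample covariance matrix along the signal direction, and conditioning so that the off-diagonal block is normal, are devices used for spiked covariance models by \citet{P07} and \citet[proof of Theorem 2.1]{N08}.
Inequality \eqref{tan}, which we derive in one line, is an elementary case of the $\tan\theta$ bound of \citet{DK70}.
Treating the operator norm as a Lipschitz function of normal variables is standard; see \citet{DS01}.
The last step, in which a fraction $\alpha$ of the signal absorbs a Cauchy--Schwarz error term, follows \citet{KGT23}.

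\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Euclidean inner product and norm, and $\|\cdot\|_{\op}$ and $\|\cdot\|_{\Fr}$ for the operator and Frobenius norms.
The largest eigenvalue of a symmetric matrix $\bs{A}$ is $\lambda_1(\bs{A})$, and $\bs{\gamma}_1(\bs{A})$ is a corresponding unit eigenvector.
The normal distribution on $\mathbb{R}^n$ is written $\mathcal{N}_n(\bs{\mu},\bs{\Sigma})$, the standard normal distribution function is $\Phi$, and $V[\cdot]$ is the variance.

\subsection{Organization of the paper}
Section~\ref{sec:2} describes the model and fixes coordinates.
The results are stated in Section~\ref{sec:3} and proved in Section~\ref{sec:4}.
Section~\ref{sec:5} comments on the scope of the argument.

\section{Allometric extension model}\label{sec:2}

Let $n\geq2$, let $\bs{\mu}\in\mathbb{R}^n$ be nonzero, and let $\bs{\Sigma}_1$ and $\bs{\Sigma}_2$ be positive definite.
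We say that $\mathcal{N}_n(\bs{\mu},\bs{\Sigma}_1)$ and $\mathcal{N}_n(-\bs{\mu},\bs{\Sigma}_2)$ follow the allometric extension model if one can take
\[
\bs{\gamma}_1(\bs{\Sigma}_1)=\bs{\gamma}_1(\bs{\Sigma}_2)=\bs{\mu}/\|\bs{\mu}\|_2 .
\]
The model is due to \citet{F97} and \citet{BFN99}, and a high-dimensional test for it was developed by \citet{TM23}.
Its signal-to-noise ratio is
\[
\eta=\frac{\|\bs{\mu}\|_2^2}{\max_{k=1,2}\lambda_1(\bs{\Sigma}_k)} .
\]

Rotating and rescaling the data changes neither $\eta$ nor the output of the algorithm.
In the proofs we may therefore assume, with $s=\sqrt\eta$, that
\begin{equation}\label{block}
\bs{\mu}=\begin{pmatrix}s\\ \bs{0}\end{pmatrix},\qquad
\bs{\Sigma}_k=\begin{pmatrix}\lambda_1(\bs{\Sigma}_k)&\bs{0}^\top\\ \bs{0}&\bs{B}_k\end{pmatrix},\qquad
\max_{k=1,2}\lambda_1(\bs{\Sigma}_k)=1,
\end{equation}
where $\|\bs{B}_k\|_{\op}\leq\lambda_1(\bs{\Sigma}_k)$ for $k=1,2$.

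\begin{remark}\label{rem:sign}
The equally weighted mixture has covariance matrix $\bs{\Sigma}=\bs{\mu}\bs{\mu}^\top+(\bs{\Sigma}_1+\bs{\Sigma}_2)/2$.
Under \eqref{block} this matrix is block diagonal, and its first entry
\[
\rho=\|\bs{\mu}\|_2^2+\frac{\lambda_1(\bs{\Sigma}_1)+\lambda_1(\bs{\Sigma}_2)}{2}
\]
exceeds the norm of the other block.
Thus we may take $\bs{\gamma}_1(\bs{\Sigma})=\bs{\mu}/\|\bs{\mu}\|_2$.
\end{remark}

\section{Spectral clustering algorithm for the allometric extension model}\label{sec:3}

Let $(\theta_1,\bs{X}_1),\ldots,(\theta_m,\bs{X}_m)$ be independent pairs.
Each label $\theta_j$ is uniform on $\{1,-1\}$.
The conditional distribution of $\bs{X}_j$ is $\mathcal{N}_n(\bs{\mu},\bs{\Sigma}_1)$ if $\theta_j=1$ and $\mathcal{N}_n(-\bs{\mu},\bs{\Sigma}_2)$ if $\theta_j=-1$, with parameters as in Section~\ref{sec:2}.
We orient $\bs{\gamma}_1(\bs{S}_m)$ so that $\langle\bs{\gamma}_1(\bs{S}_m),\bs{\mu}\rangle\geq0$, which by Remark~\ref{rem:sign} agrees with the convention of \citet{KGT23}.
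The observation $\bs{X}_i$ is misclassified when $\theta_i\langle\bs{\gamma}_1(\bs{S}_m),\bs{X}_i\rangle<0$.

Our one tool is the classical Gaussian concentration inequality; see, e.g., \citet[Theorems 5.5 and 5.6]{BLM13}.

\begin{proposition}\label{gc}
Let $\bs{g}$ be a standard normal vector and $F$ a real-valued $L$-Lipschitz function.
Then $V[F(\bs{g})]\leq L^2$, and
\[
P\bigl(F(\bs{g})>E[F(\bs{g})]+L\sqrt{2u}\bigr)\leq\e^{-u}\qquad(u\geq0).
\]
\end{proposition}

We prove the error bound in the following explicit form.

\begin{theorem}\label{main}
Let $\alpha\in(0,1)$ and suppose that
\begin{equation}\label{cond}
14\,n\left(2+\frac1\eta\right)\leq\alpha\sqrt{m\eta}.
\end{equation}
Then, for $i=1,\ldots,m$,
\[
P\bigl(\theta_i\langle\bs{\gamma}_1(\bs{S}_m),\bs{X}_i\rangle\leq0\bigr)
\leq\Phi\bigl(-(1-\alpha)\sqrt\eta\bigr)+3\e^{-n}.
\]
\end{theorem}

Theorem 4 of \citet{KGT23} is phrased in terms of positive absolute constants $C$, $K$, $K_g$ and $c$, of which $C$ and $c$ are not given numerically.
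According to their Remark 5, these are constants for which
\begin{gather}
P\left(\|\bs{S}_m-\bs{\Sigma}\|_{\op}>CK^2\Bigl(\sqrt{\tfrac{n+u}{m}}+\tfrac{n+u}{m}\Bigr)\rho\right)\leq2\e^{-u},\label{defC}\\
P\left(\bigl|\|\bs{g}\|_2-\sqrt n\bigr|\geq t\right)\leq2\exp(-ct^2/K_g^4)\label{defc}
\end{gather}
hold for all $m$, $n$, all model parameters and all $u,t\geq0$, where $\bs{g}$ is standard normal in $\mathbb{R}^n$.
Theorem~\ref{main} contains their theorem for every such choice of constants.

\begin{corollary}[{\citealp[Theorem 4]{KGT23}}]\label{kgt}
Let $C$, $K$, $K_g$ and $c$ be as above, and put $c_1=1+K_g^2/\sqrt c$.
If $\alpha\in(0,1)$ and
\begin{multline}\label{kgtcond}
\sqrt2\,CK^2\left(\sqrt{\frac{2n}{m}}+\frac{2n}{m}\right)
\left(\frac{\lambda_1(\bs{\Sigma}_1)+\lambda_1(\bs{\Sigma}_2)}{\|\bs{\mu}\|_2^2}+2\right)\\
\leq\frac{\alpha\|\bs{\mu}\|_2}{c_1\sqrt{n\max_{k=1,2}\lambda_1(\bs{\Sigma}_k)}+\|\bs{\mu}\|_2},
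\end{multline}
then, for $i=1,\ldots,m$,
\[
P\bigl(\theta_i\langle\bs{\gamma}_1(\bs{S}_m),\bs{X}_i\rangle<0\bigr)
\leq\Phi\left(\frac{-(1-\alpha)\|\bs{\mu}\|_2}{\sqrt{\max_{k=1,2}\lambda_1(\bs{\Sigma}_k)}}\right)+6\e^{-n}.
\]
\end{corollary}

\begin{remark}
Inequalities \eqref{defC} and \eqref{defc} play no part in the proof of Theorem~\ref{main}.
They serve only to specify the constants in \eqref{kgtcond}, so that we can check that \eqref{kgtcond} implies \eqref{cond}.
The converse implication fails: \eqref{kgtcond} forces $m>n$, whereas \eqref{cond} holds for any $m$ once $\eta$ is large enough.
\end{remark}

\begin{remark}
The consistency result of \citet[Corollary 6]{KGT23} also follows.
Let $m,n\to\infty$ with $n/m\to0$, $(\log m)/n\to0$ and $n/\eta=O(1)$.
Then \eqref{cond} eventually holds with $\alpha=1/2$, and the probability that some observation is misclassified is at most $m(\e^{-\eta/8}+3\e^{-n})\to0$.
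\end{remark}

\section{Proofs}\label{sec:4}

\subsection{Proof of Proposition~\ref{gc}}
We recall a known argument \citep[see][]{BGH01} only to make the paper self-contained.
By mollifying and centering, it suffices to treat smooth $F$ with $E[F(\bs{g})]=0$.
Let $\bs{g}'$ be an independent copy of $\bs{g}$.
The vector $\bs{g}_\phi=\bs{g}\cos\phi+\bs{g}'\sin\phi$ and its derivative $\dot{\bs{g}}_\phi$ in $\phi$ are independent and standard normal, and $\bs{g}=\bs{g}_\phi\cos\phi-\dot{\bs{g}}_\phi\sin\phi$.
Put $\psi(t)=E[\e^{tF(\bs{g})}]$ for $t\geq0$, so that $\psi'(t)=E[(F(\bs{g})-F(\bs{g}'))\e^{tF(\bs{g})}]$.
Gaussian integration by parts in $\dot{\bs{g}}_\phi$ gives
\begin{align*}
\psi'(t)&=-\int_0^{\pi/2}E\bigl[\langle\nabla F(\bs{g}_\phi),\dot{\bs{g}}_\phi\rangle\e^{tF(\bs{g})}\bigr]\,d\phi\\
&=t\int_0^{\pi/2}E\bigl[\langle\nabla F(\bs{g}_\phi),\nabla F(\bs{g})\rangle\e^{tF(\bs{g})}\bigr]\sin\phi\,d\phi\leq tL^2\psi(t).
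\end{align*}
Hence $\psi(t)\leq\e^{t^2L^2/2}$.
Expansion at $t=0$ yields the variance bound, and the Markov inequality yields the tail bound.
\qed

\subsection{Proof of Theorem~\ref{main}}
Assume \eqref{block} and condition throughout on $\theta_1,\ldots,\theta_m$.
We can then write
\[
\theta_j\bs{X}_j=\begin{pmatrix}a_j\\ \bs{w}_j\end{pmatrix}
=\begin{pmatrix}s+\sigma_j\xi_j\\ \bs{A}_j\bs{z}_j\end{pmatrix},
\qquad\|\bs{A}_j\|_{\op}\leq\sigma_j\leq1,
\]
where $\sigma_j>0$ and $\bs{A}_j$ are fixed, and all the $\xi_j\in\mathbb{R}$ and $\bs{z}_j\in\mathbb{R}^{n-1}$ are independent and standard normal.
Let $\bs{a}=(a_1,\ldots,a_m)^\top$, let $\bs{W}$ be the matrix with rows $\bs{w}_j^\top$, and put
\[
D=\|\bs{a}\|_2-\|\bs{W}\|_{\op},\qquad\bs{h}=\bs{W}^\top\bs{a}/\|\bs{a}\|_2 .
\]

Each of the three inequalities
\begin{equation}\label{good}
\|\bs{w}_i\|_2\leq\sqrt{6n},\qquad\|\bs{h}\|_2\leq\sqrt{6n},\qquad D\geq\frac{6n}{\alpha s}
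\end{equation}
fails with probability at most $\e^{-n}$.
For the third, this is Lemma~\ref{gap} below.
For the first two, note that $\bs{w}_i$, and $\bs{h}$ given $\bs{a}$, are centered normal vectors.
Their covariance matrices $\bs{A}_i\bs{A}_i^\top$ and $\sum_ja_j^2\bs{A}_j\bs{A}_j^\top/\|\bs{a}\|_2^2$ have operator norm at most one.
The length of such a vector is a $1$-Lipschitz function of a standard normal vector and has mean at most $\sqrt n$.
Since $\sqrt n+\sqrt{2n}\leq\sqrt{6n}$, Proposition~\ref{gc} gives the claim.

Suppose now that \eqref{good} holds.
The largest eigenvalue $\lambda$ of
\[
m\bs{S}_m=\begin{pmatrix}\|\bs{a}\|_2^2&\bs{a}^\top\bs{W}\\ \bs{W}^\top\bs{a}&\bs{W}^\top\bs{W}\end{pmatrix}
\]
is at least $\|\bs{a}\|_2^2$.
Write $\bs{\gamma}_1(\bs{S}_m)=(x,\bs{y}^\top)^\top$, where $x\geq0$.
The lower block of the eigenvector equation is $\lambda\bs{y}=x\bs{W}^\top\bs{a}+\bs{W}^\top\bs{W}\bs{y}$, and taking norms gives
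\begin{equation}\label{tan}
\|\bs{y}\|_2\leq\frac{x\|\bs{W}^\top\bs{a}\|_2}{\|\bs{a}\|_2^2-\|\bs{W}\|_{\op}^2}\leq\frac{x\|\bs{h}\|_2}{D}.
\end{equation}
In particular $x>0$, and
\[
\theta_i\langle\bs{\gamma}_1(\bs{S}_m),\bs{X}_i\rangle
=xa_i+\langle\bs{y},\bs{w}_i\rangle
\geq x\left(a_i-\frac{\|\bs{h}\|_2\|\bs{w}_i\|_2}{D}\right)\geq x(a_i-\alpha s).
\]
Thus the left-hand side is positive unless \eqref{good} fails or $a_i\leq\alpha s$.
The latter event has probability $\Phi(-(1-\alpha)s/\sigma_i)\leq\Phi(-(1-\alpha)s)$.
Adding the four probabilities and averaging over the labels proves the theorem.
\qed

\begin{lemma}\label{gap}
Under \eqref{cond}, and given the labels, $P(D<6n/(\alpha s))\leq\e^{-n}$.
\end{lemma}

\subsection{Proof of Lemma~\ref{gap}}
Put $T=\sum_j\sigma_j^2\leq m$.
The mean of $\bs{W}^\top\bs{W}=\sum_j\bs{w}_j\bs{w}_j^\top$ has operator norm at most $T$.
Since variances of independent terms add and $E[\|\bs{z}_j\|_2^4]=n^2-1$,
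\[
E\bigl[\|\bs{W}^\top\bs{W}-E[\bs{W}^\top\bs{W}]\|_{\Fr}^2\bigr]\leq\sum_{j=1}^mE[\|\bs{w}_j\|_2^4]\leq n^2T .
\]
Hence $E[\|\bs{W}\|_{\op}^2]\leq T+n\sqrt T$, and so $E[\|\bs{W}\|_{\op}]\leq\sqrt T+n/2$.
Next, $\|\bs{a}\|_2$ is a $1$-Lipschitz function of $(\xi_j)_j$.
It has second moment $ms^2+T$ and variance at most one, so $E[\|\bs{a}\|_2]\geq\sqrt{ms^2+T}-1$.
As $T\leq m$ and $n\geq2$,
\[
E[D]\geq\frac{ms^2}{\sqrt{ms^2+T}+\sqrt T}-1-\frac n2\geq\frac{\sqrt m\,s^2}{2+s}-n .
\]
Condition \eqref{cond} reads $\alpha\sqrt m\,s^3\geq14n(1+2s^2)$.
The right-hand side is at least $3n(2+s)^2$, the difference being $n\{2(1-3s)^2+7s^2\}$.
Therefore
\[
E[D]\geq\frac{3n(2+s)}{\alpha s}-n\geq\frac{6n}{\alpha s}+2n .
\]
Finally, $\|\bs{W}\|_{\op}$ is a $1$-Lipschitz function of $(\bs{z}_j)_j$ because $\|\cdot\|_{\op}\leq\|\cdot\|_{\Fr}$, so $D$ is $\sqrt2$-Lipschitz in $(\xi_j,\bs{z}_j)_j$.
Proposition~\ref{gc} applied to $-D$ gives $P(D<E[D]-2\sqrt n)\leq\e^{-n}$, and the lemma follows.
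\qed

\subsection{Proof of Corollary~\ref{kgt}}
The left-hand side of \eqref{kgtcond} is at least $2CK^2\sqrt{n/m}\,(2+1/\eta)$, and the right-hand side is at most $\alpha\sqrt\eta/(c_1\sqrt n)$.
Thus \eqref{kgtcond} implies \eqref{cond}, and Theorem~\ref{main} applies, provided that $CK^2c_1\geq7$.

No admissible constants are smaller than this, because $\log\Phi(-t)\sim-t^2/2$ as $t\to\infty$.
Indeed, the left-hand side of \eqref{defc} is at least $\Phi(-t-\sqrt n)$.
This forces $c/K_g^4\leq1/2$, and so $c_1\geq2$.
In \eqref{defC}, take $m=1$ and assume \eqref{block}.
Then $\|\bs{S}_1-\bs{\Sigma}\|_{\op}\geq a_1^2-\rho$, and $a_1\sim\mathcal{N}_1(s,1)$ for at least one of the two values of the label.
Hence
\[
\tfrac12\Phi(-\sqrt{r_u})\leq2\e^{-u},\qquad\text{where}\quad r_u=\rho+CK^2\rho\,(\sqrt{n+u}+n+u).
\]
Letting $u\to\infty$ gives $CK^2\rho\geq2$.
Letting $s$ and $\min_k\lambda_1(\bs{\Sigma}_k)$ tend to zero makes $\rho$ tend to $1/2$.
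Therefore $CK^2\geq4$ and $CK^2c_1\geq8$.
\qed

\section{Concluding remarks}\label{sec:5}
The error bound of \citet{KGT23} follows from a comparison of $\|\bs{a}\|_2$ with $\|\bs{W}\|_{\op}$, for which a second-moment estimate and Gaussian concentration suffice.
The proof works for each fixed sequence of labels.
It does not require the largest eigenvalues of $\bs{\Sigma}_1$ and $\bs{\Sigma}_2$ to be simple, so spherical components are covered as well.
On the other hand, normality is used both for concentration and for the independence of $\bs{a}$ and $\bs{W}$, and the argument does not extend as it stands to sub-gaussian components.
We do not claim that condition \eqref{cond} is optimal.

\end{document}
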